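\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hX}{\widehat X}
\newcommand{\htau}{\widehat\tau}
\newcommand{\X}{\mathbb X}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Conditioned limit theorems for the entries of products of positive random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\centerline{\bf\small Abstract}

Let $(g_n)_{n\ge1}$ be i.i.d.\ non-negative matrices with Lyapunov exponent $0$, which satisfy a moment condition on their column sums, a positivity condition and an expansion condition. C.~Pham proved that the norm of $g_n\cdots g_1x$ stays above a given level up to time $n$ with probability of order $1/\sqrt n$. We ask the same question for one coordinate of this vector. For suitable starting points, the order is again $1/\sqrt n$ if and only if the logarithm of the coordinate is square integrable for the invariant measure on the simplex. Beyond this threshold, the answer depends on the rate $q(t)$ at which the share of the coordinate falls below $e^{-t}$. If $t^2q(t)\to\kappa<+\infty$, we obtain an exact equivalent. It is regularly varying with index $-\frac14(1+\sqrt{1+8\kappa/\sigma^2})$, where $\sigma^2$ is the asymptotic variance, and a chi law replaces the Rayleigh law. If $q(t)\to0$, $t^2q(t)\to+\infty$ and $q$ satisfies a doubling condition, we obtain an equivalent of the logarithm of the probability.

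\section{Introduction}

The logarithm of the norm of a product of i.i.d.\ positive matrices obeys the classical limit theorems of probability, and so do the logarithms of its entries; see Furstenberg--Kesten \cite{FK}, Hennion \cite{H} and Cuny--Dedecker--Merlev\`ede \cite{CDM}. Fluctuation theory came later and follows the method of Denisov and Wachtel \cite{DW}. In the centred case, the norm stays above a fixed level up to time $n$ with probability equivalent to $c/\sqrt n$. This was proved by Grama, Le Page and Peign\'e \cite{GLP} for invertible matrices and by Pham \cite{P} for non-negative ones; local versions are given in \cite{PP,GX}.

The moment hypothesis of \cite{P} controls the column sums of the matrices and allows their rows to be arbitrarily small. In terms of a population with several types, the total size is unlikely to collapse in one step, but one type may well do so. We ask whether a single type is as likely to stay above a given level as the whole population.

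Let $\mathcal C=[0,+\infty)^d$, $|x|=\sum_i|x_i|$ and $\X=\{x\in\mathcal C:|x|=1\}$, and let $\bar x=(1/d,\dots,1/d)$. Denote by $S$ the semigroup of non-negative $d\times d$ matrices without zero column. For $g\in S$, let $v(g)$ and $|g|$ be its smallest and largest column sums and let $N(g)=\max(1/v(g),|g|)$. For $x\in\X$, set $g\cdot x=gx/|gx|$ and $\rho(g,x)=\log|gx|$, so that $|\rho(g,x)|\le\log N(g)$.

Let $(g_n)_{n\ge1}$ be i.i.d.\ with law $\mu$ on $S$ and let $L_n=g_n\cdots g_1$. Under $\PP_{x,a}$, we consider the Markov chain
$$X_n=L_n\cdot x,\qquad S_n=a+\log|L_nx|.$$
We omit $a$ when it plays no role. The transition operator of $(X_n)$ is denoted by $P$.

\medskip
\noindent{\bf HYPOTHESES}

\noindent{\bf H1} {\it $\E[N(g_1)^{\delta_0}]<+\infty$ for some $\delta_0>0$.}

\noindent{\bf H2} {\it For some $n_0\ge1$, all entries of $L_{n_0}$ are positive with positive probability.}

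\noindent{\bf H3} {\it The upper Lyapunov exponent of $\mu$ is $0$.}

\noindent{\bf H4} {\it $\PP(v(g_1)>1)>0$.}

\medskip
These are the hypotheses P1, P3, P4 and P5 of \cite{P}. Under them, $P$ has a unique invariant probability measure $\nu$, and $\sigma^2=\lim_n\frac1n\E_{x,0}[S_n^2]$ exists and is positive (see Section 2.1).

Throughout, $f:\mathcal C\to[0,+\infty)$ is a non-zero continuous function, non-decreasing in each coordinate and homogeneous of degree one, with $f(x)\le|x|$. We study
$$\tau_f=\inf\{n\ge1:\ a+\log f(L_nx)\le0\}.$$
The case $f(x)=|x|$ is that of \cite{P}. If $f(x)=x_i$ and the chain starts from the $j$-th basis vector, then $f(L_nx)$ is the entry $L_n(i,j)$. The choice $f(x)=\min_ix_i$ requires all coordinates to stay above the level. With $\eta=-\log f:\X\to[0,+\infty]$, we have
$$\tau_f=\inf\{n\ge1:\ S_n\le\eta(X_n)\}.$$

We call $x\in\X$ {\it admissible} if
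$$\beta(x):=\PP\big(f(L_nx)>0\ \mbox{for all}\ n\ge1\big)>0.$$
This excludes only a trivial obstruction (see Section 2.2). If $x$ is not admissible, then $\tau_f$ has an exponential tail. If $\nu(f=0)=0$, then $\beta(x)=1$ for every $x$ with positive coordinates, and if $\nu(f=0)>0$, no point is admissible.

\begin{theo}\label{T1}
Assume H1--H4. For any $x\in\X$ and $a\ge0$, the sequence $\sqrt n\,\PP_{x,a}(\tau_f>n)$ has a finite limit.
\begin{enumerate}
\item If $\int\eta^2d\nu<+\infty$, the limit is positive when $x$ is admissible and $a$ is large enough, depending on $x$.
\item If $\int\eta^2d\nu=+\infty$, the limit is $0$ for all $x$ and $a$.
\end{enumerate}
For $f(x)=\min_ix_i$, the first case occurs if and only if the logarithm of the smallest row sum of $g_1$ is square integrable.
\end{theo}

To describe the second case, we introduce the rate at which the direction $X_n$ approaches the set $\{f=0\}$:
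$$q(t)=\frac1{\E_{\bar x}[\zeta_t]},\qquad\mbox{where}\quad\zeta_t=\inf\{n\ge1:\ \eta(X_n)\ge t\}.$$
The function $q$ is non-increasing, with values in $[0,1]$. By Lemma \ref{tails}, it is comparable to $\nu(\eta\ge t)$, up to a bounded shift of $t$. Let $U$ be the solution on $[0,+\infty)$ of
\begin{equation}\label{ode}
\frac{\sigma^2}2U''=qU,\qquad U(0)=U'(0)=1.
\end{equation}
Here $U'$ is locally Lipschitz and the equation holds almost everywhere.

\begin{prop}\label{P2}
Assume H1--H4 and $\sup_{t>0}t^2q(t)<+\infty$. There exists $C>0$ such that for any $x\in\X$, $a\ge0$ and $n\ge1$,
$$\PP_{x,a}(\tau_f>n)\le C\,\frac{U(a)}{U(\sqrt n)}.$$
If $x$ is admissible and $a$ is large enough, then $\liminf_nU(\sqrt n)\,\PP_{x,a}(\tau_f>n)>0$.
\end{prop}

\begin{theo}\label{T3}
Assume H1--H4 and $t^2q(t)\to\kappa\in[0,+\infty)$ as $t\to+\infty$. Set
$$p=\frac12\Big(1+\sqrt{1+8\kappa/\sigma^2}\Big).$$
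There is a function $V_f\ge0$ such that for any $x\in\X$ and $a\ge0$,
$$\lim_{n\to+\infty}U(\sigma\sqrt n)\,\PP_{x,a}(\tau_f>n)=\frac{\Gamma(\frac{p+1}2)}{2^{p/2}\,\Gamma(p+\frac12)}\,V_f(x,a).$$
It satisfies
$$V_f(x,a)=\E_{x,a}[V_f(X_1,S_1);\tau_f>1]\qquad\mbox{and}\qquad\lim_{a\to+\infty}\frac{V_f(x,a)}{U(a)}=\beta(x).$$
The function $U$ is regularly varying with index $p$. If $\int_1^{\infty}t\,|q(t)-\kappa t^{-2}|\,dt<+\infty$, then $U(t)\sim ct^p$ for some $c>0$.
\end{theo}

The conditioned limit is then the chi law with $p+1$ degrees of freedom. For $\kappa=0$, it is the Rayleigh law.

\begin{theo}\label{T4}
Under the assumptions of Theorem \ref{T3}, if $V_f(x,a)>0$, then for any $t>0$,
$$\lim_{n\to+\infty}\PP_{x,a}\Big(\frac{\log f(L_nx)}{\sigma\sqrt n}\le t\ \Big|\ \tau_f>n\Big)=\frac1{2^{(p-1)/2}\,\Gamma(\frac{p+1}2)}\int_0^tz^pe^{-z^2/2}dz.$$
The same holds with $S_n$ in place of $\log f(L_nx)$.
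\end{theo}

For heavier tails, the decay is faster than any power of $n$. Set
$$\Lambda(\lambda)=\frac1\sigma\int_0^\infty\sqrt{2(q(t)-\lambda)^+}\,dt,\qquad I(n)=\inf_{\lambda>0}\big(n\lambda+\Lambda(\lambda)\big).$$

\begin{theo}\label{T5}
Assume H1--H4. Assume also that $q(t)\to0$ and $t^2q(t)\to+\infty$ as $t\to+\infty$, and that $\sup_{t>0}q(t)/q(2t)<+\infty$. If $x$ is admissible and $a$ is large enough, then
$$-\log\PP_{x,a}(\tau_f>n)\sim I(n)\qquad\mbox{as }n\to+\infty.$$
When $q(t)\sim\kappa t^{-\alpha}$ with $\kappa>0$ and $0<\alpha<2$,
$$I(n)\sim\frac{2+\alpha}{2-\alpha}\left(\sqrt{\frac\pi2}\ \frac{\kappa^{1/\alpha}\,\Gamma(\frac1\alpha+\frac12)}{\sigma\,\Gamma(\frac1\alpha)}\right)^{\frac{2\alpha}{2+\alpha}}n^{\frac{2-\alpha}{2+\alpha}}.$$
\end{theo}

All these regimes occur for bounded invertible matrices with positive entries. Take $f(x)=x_1$ and
$$g_n=e^{\pm1}\begin{pmatrix}e^{-W_n}/2&e^{-W_n}/3\\1-e^{-W_n}/2&1-e^{-W_n}/3\end{pmatrix},$$
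with fair signs and i.i.d.\ variables $W_n\ge0$, all independent. Then H1--H4 hold, $\sigma=1$, every $x$ is admissible and $\log2\le\eta(X_n)-W_n\le\log3$. If $\PP(W_1\ge t)=\min(1,\kappa t^{-2})$, then $q(t)=\kappa t^{-2}+O(t^{-3})$ and $\PP_{x,a}(\tau_f>n)\sim c(x,a)n^{-p/2}$ for large $a$. Thus every exponent in $[\frac12,+\infty)$ is attained. For instance, $\kappa=1$ gives the order $1/n$ and the Maxwell law. If $\PP(W_1\ge t)=\min(1,1/t)$, then $I(n)\sim\frac32\pi^{2/3}n^{1/3}$.

The exponent is not determined by $\nu$ and $\sigma$. In this example, replace each $g_n$ by $e^{\pm1}\mathrm{Id}$ with probability $\frac12$. This changes neither $\nu$ nor $\sigma$, but it divides $q(t)$ by $2$ for large $t$.

Under the condition of bounded ratios of \cite{FK}, the sequence $(\eta(X_n))_{n\ge1}$ is bounded, and the order $1/\sqrt n$ for large $a$ follows from \cite{P} by comparison. Grama, Quint and Xiao \cite{GQX} study conditioned walks on linear groups under perturbations with an exponential moment. Here the perturbation $\eta(X_n)$ need not have any moment. For perturbed random walks with i.i.d.\ steps and perturbations, the tail $t^{-2}$ is known to be critical for the unconditioned scaling limit of the maximum; see Iksanov and Pilipenko \cite{IP}. We are not aware of the persistence results above even in that scalar setting. Exponents which depend on a tail constant also occur for autoregressive sequences \cite{DHKW}.

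Several ideas in the proofs are borrowed. Cutting a product at its positive blocks is classical, see \cite{H,CDM}. We use perturbed test functions as in \cite{PSV}, and we build a harmonic function from that of a diffusion as in \cite{DW,DKW}. The value of $p$ comes from the link between inverse square potentials and Bessel processes \cite[Chapter XI]{RY}. The function $\Lambda$ is a distance in the sense of Agmon \cite{A}.

In Section 2, we cut the product into independent cycles and estimate the effect of one cycle. In Section 3, we construct $V_f$ and prove Proposition \ref{P2}. Theorems \ref{T1}, \ref{T3} and \ref{T4} are proved in Section 4, and Theorem \ref{T5} in Section 5.

From now on, H1--H4 are in force. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they do not depend on the starting point. We write $[t]$ for the integer part of $t$. We fix a smooth function $\omega:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$.

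\section{Approximation of the killed chain}

\subsection{Two martingales}

We use the following facts, which go back to \cite{H,HH}; see Proposition 2.1, Proposition 2.3(1) and the proof of Lemma 2.4 in \cite{P}. There is a distance $\mathfrak d\le1$ on $\X$ such that, for $g\in S$ and $x,x'\in\X$,
$$\mathfrak d(g\cdot x,g\cdot x')\le\mathfrak d(x,x'),\qquad|\rho(g,x)-\rho(g,x')|\le C(1+\log N(g))\,\mathfrak d(x,x').$$
If $\varphi$ is $\mathfrak d$-Lipschitz, then $P^n\varphi\to\nu(\varphi)$ uniformly and exponentially fast. The proof of this last fact uses only H2.

The function $\bar\rho(x)=\E\rho(g_1,x)$ is therefore Lipschitz, and H3 means that $\nu(\bar\rho)=0$. The convergence above also holds in the Lipschitz norm \cite[Proposition 2.3(1)]{P}, so $u=\sum_{n\ge0}P^n\bar\rho$ is bounded and Lipschitz. The same is then true of
$$\Sigma(x)=\E\big[(\rho(g_1,x)+u(g_1\cdot x)-u(x))^2\big].$$
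Set $\sigma^2=\nu(\Sigma)$, $w=\sum_{n\ge0}P^n(\Sigma-\sigma^2)$ and $A=\sup|u|$. The function $w$ is bounded. Since $u-Pu=\bar\rho$ and $w-Pw=\Sigma-\sigma^2$, the sequences
\begin{equation}\label{mart}
M_n=S_n+u(X_n)\qquad\mbox{and}\qquad(M_n-M_0)^2-n\sigma^2+w(X_n)
\end{equation}
are martingales. In particular, $\sigma^2$ is the limit given in the introduction. If it were $0$, we would have $|S_n-S_0|\le2A$ almost surely for all $n$ when $X_0$ has law $\nu$. This contradicts H4, so $\sigma>0$.

\subsection{Decomposition into cycles}

Let $K=\{x\in\X:\min_ix_i\ge\eps_0\}$, with $0<\eps_0\le1/d$. Call the block $g_{in_0}\cdots g_{(i-1)n_0+1}$ {\it good} if it maps $\X$ into $K$. By H2, we may fix $\eps_0$ so that this has positive probability. Let $T_0=0$ and let $T_1<T_2<\cdots$ be the times $in_0$ at which good blocks end. The cycles $(g_n:T_{j-1}<n\le T_j)$ are i.i.d., the variable $T_1/n_0$ is geometric, and $X_{T_j}\in K$ for $j\ge1$. Set
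$$m=\E T_1,\qquad b=\sigma\sqrt m,\qquad\Delta_j=\sum_{T_{j-1}<n\le T_j}\log N(g_n).$$
The Cauchy--Schwarz inequality gives $\E e^{t\Delta_1}\le\sum_n\E[N(g_1)^{2t}]^{n/2}\,\PP(T_1=n)^{1/2}$. Hence we may fix $\delta>0$ such that $\E e^{5\delta\Delta_1}<+\infty$.

Every $x\in K$ satisfies $\eps_0\bar x\le x\le d\bar x$ coordinatewise. Both $f$ and $|\cdot|$ are monotone and homogeneous. With $D=\log(d/\eps_0)$, it follows that
\begin{equation}\label{comp}
\eta(g\cdot\bar x)-D\le\eta(g\cdot x)\le\eta(g\cdot\bar x)+D\qquad(g\in S,\ x\in K).
\end{equation}
So, along a cycle which starts in $K$, the maximum of $\eta(X_n)$ is within $D$ of
$$Z_j=\max_{T_{j-1}<n\le T_j}\eta\big(g_n\cdots g_{T_{j-1}+1}\cdot\bar x\big).$$
The variables $Z_j$ are i.i.d. We set $F(t)=\PP(Z_1\ge t)$.

\begin{lem}\label{tails}
For any real $t$, the following hold.
\begin{enumerate}
\item $F(t+D)\le mq(t)$, and $F(t-D)\ge my-Cy^{3/2}$ whenever $0\le y\le q(t)$.
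\item Both $q(t)$ and $\nu(\eta\ge t)$ lie between $cF(t+D)$ and $CF(t-D)$.
\item $\PP_x(\eta(X_n)\ge t)\le\PP(T_1\ge n)+\nu(\eta\ge t-2D)$ for any $x\in\X$ and $n\ge1$.
\end{enumerate}
\end{lem}

\pf {\bf(1)} Let $j(t)=\inf\{j\ge1:Z_j\ge t\}$. If $F(t)>0$, summing over the cycles gives
$$\E T_{j(t)}=\frac m{F(t)},\qquad\E T_{j(t)-1}=\frac{\E[T_1;Z_1<t]}{F(t)}\ge\frac{m-C\sqrt{F(t)}}{F(t)}.$$
Under $\PP_{\bar x}$, (\ref{comp}) yields $T_{j(t-D)-1}\le\zeta_t\le T_{j(t+D)}$. This proves the first inequality. It also gives, for $0\le y\le q(t)$,
$$F(t-D)\ge y\big(m-C\sqrt{F(t-D)}\big);$$
note that $q(t)=0$ if $F(t-D)=0$. Either $F(t-D)\ge my$, or the square root is at most $\sqrt{my}$. The second inequality follows in both cases.

{\bf(2)} For $q$, apply (1) with $y=cq(t)$ and $c$ small. For $\nu$, let $\mathcal N_j(t)$ be the number of terms in the definition of $Z_j$ which are at least $t$. After the first such term, the cycle ends no later than the next complete good block. The Markov property thus gives
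$$F(t)\le\E\mathcal N_1(t)\le(n_0+m)F(t).$$
When $X_0$ has law $\nu$, the frequency $\frac1n\#\{1\le i\le n:\eta(X_i)\ge t\}$ has mean $\nu(\eta\ge t)$. By (\ref{comp}) and the law of large numbers, its limit points lie almost surely between $\E\mathcal N_1(t+D)/m$ and $\E\mathcal N_1(t-D)/m$. We conclude by Fatou's lemma, applied in both directions.

{\bf(3)} Run a stationary chain and the chain started at $x$ with the same matrices. Both are in $K$ at time $T_1$, and (\ref{comp}) applies afterwards.\fin

We can now justify the remarks on admissible points. By (2), $\nu(f=0)>0$ if and only if $\PP(Z_1=+\infty)>0$. In that case $f(L_nx)$ vanishes during the first cycle $j\ge2$ with $Z_j=+\infty$. Hence $\beta=0$ and $\tau_f$ has an exponential tail. Otherwise, $f(L_nx)>0$ almost surely for all $n>T_1$, so that
\begin{equation}\label{beta}
\beta(x)=\lim_{a\to+\infty}\PP_{x,a}(\tau_f>T_1).
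\end{equation}
Then $\beta(x)=0$ forces $\tau_f\le T_1$, and $\beta(x)=1$ if $x\ge c\bar x$ for some $c>0$.

\subsection{The effect of one cycle}

We observe the chain at the ends of the cycles. Set
$$\hX_j=X_{T_j},\qquad Y_j=M_{T_j},\qquad\xi_j=Y_j-Y_{j-1},\qquad\htau=\inf\{j\ge1:\tau_f\le T_j\}.$$
We write $\hP_{x,s}=\PP_{x,s-u(x)}$, so that $Y_0=s$. For $1\le j<\htau$, the pair $(\hX_j,Y_j)$ belongs to $\K=K\times[-A,+\infty)$. For $(x,s)\in\K$, let
$$Q\Phi(x,s)=\hE_{x,s}[\Phi(\hX_1,Y_1);\htau>1],\qquad k(x,s)=\hP_{x,s}(\htau=1).$$
The killing probability $k(x,s)$ is non-increasing in $s$. Since $|\xi_j|\le\Delta_j+2A$, and the same bound holds inside a cycle, we may stop the martingales (\ref{mart}) at $T_1$. This gives
\begin{equation}\label{mom}
\hE_{x,s}\,\xi_1=0,\qquad\hE_{x,s}[\xi_1^2+w(\hX_1)]=b^2+w(x).
\end{equation}

\begin{lem}\label{kill}
For any $x\in K$, $s\ge1$ and $0\le y\le q(s+\sqrt s)$,
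$$my-Cy^{3/2}-Ce^{-\delta\sqrt s}\le k(x,s)\le mq(s-\sqrt s)+Ce^{-\delta\sqrt s}.$$
\end{lem}

\pf For $n\le T_1$ we have $|S_n-s|\le\Delta_1+A$. The event $\{\Delta_1+A+2D>\sqrt s\}$ has probability at most $Ce^{-\delta\sqrt s}$. Outside it, (\ref{comp}) gives
$$Z_1\ge s+\sqrt s-D\ \Longrightarrow\ \htau=1\ \Longrightarrow\ Z_1\ge s-\sqrt s+D.$$
It remains to apply Lemma \ref{tails}(1).\fin

To a function $\phi$ on $\R$ with locally Lipschitz second derivative, we associate
$$\Phi(x,s)=\phi(s)+\tfrac12w(x)\phi''(s).$$
The same convention applies to $\phi_\pm$ and $\phi_i$ below. We also set $\|\psi\|_s=\mathop{\rm ess\,sup}_{t\in\R}e^{-\delta|t-s|}|\psi(t)|$.

\begin{lem}\label{step}
For any $(x,s)\in\K$, provided the norms below are finite,
$$Q\Phi(x,s)-\Phi(x,s)=\frac{b^2}2\phi''(s)-k(x,s)\phi(s)+\mathcal R,$$
where $|\mathcal R|\le C\|\phi'''\|_s+Ck(x,s)^{3/4}\big(\|\phi'\|_s+\|\phi''\|_s\big)$ and $C$ does not depend on $\phi$.
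\end{lem}

\pf By Taylor's formula, $\Phi(\hX_1,Y_1)$ differs from
$$\phi(s)+\xi_1\phi'(s)+\tfrac12\big(\xi_1^2+w(\hX_1)\big)\phi''(s)$$
by at most $C(1+|\xi_1|)^3e^{\delta|\xi_1|}\|\phi'''\|_s$. By (\ref{mom}),
$$\hE_{x,s}\Phi(\hX_1,Y_1)=\Phi(x,s)+\frac{b^2}2\phi''(s)+O(\|\phi'''\|_s).$$
We must subtract $\hE_{x,s}[\Phi(\hX_1,Y_1);\htau=1]$. We have
$$|\Phi(\hX_1,Y_1)-\phi(s)|\le C(1+|\xi_1|)e^{\delta|\xi_1|}\big(\|\phi'\|_s+\|\phi''\|_s\big),$$
and H\"older's inequality with exponents $4$ and $4/3$ completes the proof.\fin

\subsection{Exit from a strip}

For $R>0$, let
$$\theta_R=\inf\{j\ge0:Y_j\ge R\},\qquad J_R=\inf\{j\ge0:Y_j\notin[-A,R)\},$$
and let $\pi_R(x,s)=\hP_{x,s}(\theta_R<\htau)$. For a starting point in $\K$, we have $\theta_R\wedge\htau\le J_R$, and $\theta_R=J_R$ on $\{\theta_R<\htau\}$.

\begin{lem}\label{strip}
For $R$ large enough and any $(x,s)\in\K$ with $s<R$,
\begin{enumerate}
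\item $\hE_{x,s}J_R\le CR^2$, and $\hP_{x,s}(J_R>tR^2)\le Ce^{-ct}$ for $t\ge0$;
\item $\hE_{x,s}\sum_{j\le J_R}(R+|\xi_j|)^r\,{\bf1}_{\{|\xi_j|>\sqrt R\}}\le C_re^{-\delta\sqrt R}$ for any $r\ge0$;
\item $\pi_R(x,s)\le(s+C\sqrt R)/R$.
\end{enumerate}
\end{lem}

\pf {\bf(1)} Let $J=J_R\wedge n$. By (\ref{mom}) and $|Y_J-s|\le R+A+|\xi_J|$,
$$b^2\,\hE J\le\hE(Y_J-s)^2+C\le CR^2+2\,\hE J\cdot\E\big[(\Delta_1+2A)^2;\Delta_1+2A>\sqrt R\big].$$
For large $R$, the last term is at most $\frac12b^2\,\hE J$. This gives the first bound. The second follows from Markov's inequality and the Markov property.

{\bf(2)} The event $\{j\le J_R\}$ depends only on the first $j-1$ cycles. So the left side is at most $\hE J_R\cdot\E[(R+\Delta_1+2A)^r;\Delta_1+2A>\sqrt R]$.

{\bf(3)} Optional stopping gives $s=\hE Y_{J_R}\ge R\,\pi_R(x,s)-A-\hE|\xi_{J_R}|$. Now use (2).\fin

\section{On the function $V_f$ and the proof of Proposition \ref{P2}}

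For Theorem \ref{T1}, we need upper bounds which hold without any assumption on $q$. In this section, we therefore fix a non-increasing function $q_0$ on $[0,+\infty)$ such that
$$0\le q_0\le q,\qquad\sup_{t\ge0}(1+t)^2q_0(t)<+\infty.$$
Here $U$ denotes the solution of (\ref{ode}) with $q_0$ in place of $q$, extended by $U(t)=1+t$ for $t<0$. Constants may depend on $q_0$.

\subsection{On the properties of $U$}

\begin{lem}\label{U}
\begin{enumerate}
\item There is $p_0\ge1$ such that $1\le(1+t)U'(t)/U(t)\le p_0$ for $t\ge0$. Consequently,
\begin{equation}\label{Uratio}
\frac{1+t}{1+s}\le\frac{U(t)}{U(s)}\le\Big(\frac{1+t}{1+s}\Big)^{p_0}\qquad(0\le s\le t).
\end{equation}
Moreover, $\|U'\|_s\le CU(s)/s$ and $\|U''\|_s\le CU(s)/s^2$ for $s\ge1$.
\item If $t^2q_0(t)\to\kappa$, then $U$ is regularly varying with the index $p$ of Theorem \ref{T3}. If also $\int_1^\infty t|q_0(t)-\kappa t^{-2}|dt<+\infty$, then $U(t)\sim ct^p$.
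\item If $\int_0^\infty tq_0(t)dt=+\infty$, then $U(t)/t\to+\infty$.
\end{enumerate}
\end{lem}

\pf {\bf(1)} Set $r=(1+t)U'/U$ and $h=2(1+t)^2q_0/\sigma^2$. As functions of $y=\log(1+t)$, they satisfy
$$\dot r=r-r^2+h,\qquad r(0)=1.$$
Choose $p_0$ with $0\le h\le p_0(p_0-1)$. By comparison, $1\le r\le p_0$, and (\ref{Uratio}) follows by integration. For $t\ge0$ and $i=1,2$, we get $U^{(i)}(t)\le CU(t)/(1+t)^i$. The ratio of $1+t$ and $1+s$, in either order, is at most $1+|t-s|$. This gives the bounds on the norms.

{\bf(2)} Since $p(p-1)=2\kappa/\sigma^2$, the function $h_1=h-p(p-1)$ tends to $0$. We have $\dot r=-(r-p)(r+p-1)+h_1$ and $r+p-1\ge1$. Hence
$$|r(y)-p|\le e^{-y}(p-1)+\int_0^ye^{-(y-y')}|h_1(y')|\,dy'.$$
Thus $r=d\log U/dy$ tends to $p$. Under the integral condition, $h_1$ is integrable in $y$, and so is $r-p$.

{\bf(3)} We have $U'(t)\ge2\sigma^{-2}\int_0^t(1+s)q_0(s)ds\to+\infty$.\fin

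\subsection{On the probability of reaching a high level}

Set $G_R(x,s)=\hE_{x,s}[U(Y_{\theta_R});\theta_R<\htau]$. By Lemma \ref{strip}(2) and (\ref{Uratio}), for large $R$ and $(x,s)\in\K$ with $s<R$,
\begin{equation}\label{Gpi}
G_R(x,s)=\big(1+O(R^{-1/2})\big)U(R)\pi_R(x,s)+O(e^{-\delta\sqrt R}).
\end{equation}
The main estimate concerns one doubling of the height. Its error is summable over the dyadic scales, although $q$ is only known to be monotone.

\begin{lem}\label{double}
For $R$ large enough, $x\in K$ and $R/2\le s<R$,
$$G_R(x,s)\le(1+CR^{-1/5})U(s).$$
If $q_0=q$, then also $G_R(x,s)\ge(1-CR^{-1/5})U(s)$.
\end{lem}

\pf Let $\ell=R^{4/5}$ and
$$\phi_\pm(t)=\frac1{U(R)\sqrt R}\int_{\sqrt R}^{2\sqrt R}U(t\pm y)\,dy.$$
Let $\ell\le t<R$. Since $q_0$ is non-increasing,
\begin{equation}\label{subsup}
\frac{b^2}2\phi_+''(t)\le mq_0(t+\sqrt t)\phi_+(t),\qquad\frac{b^2}2\phi_-''(t)\ge mq_0(t-\sqrt t)\phi_-(t).
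\end{equation}
By Lemma \ref{U}(1), both functions $\phi=\phi_\pm$ satisfy
$$\phi(t)\le\frac{Ct}R,\qquad\|\phi'\|_t\le\frac{C\phi(t)}t,\qquad\|\phi''\|_t\le\frac{C\phi(t)}{t^2},\qquad\|\phi'''\|_t\le\frac{C\phi(t)}{t^2\sqrt R}.$$
At a point $(x',t)$ with $x'\in K$, write $k=k(x',t)$. The remainder in Lemma \ref{step} then satisfies
$$|\mathcal R|\le C\phi(t)\big(t^{-5/2}+k^{3/4}t^{-1}\big).$$
We claim that on $K\times[\ell,R)$,
\begin{equation}\label{drift}
Q\Phi_+\le\Phi_++CR^{-11/5}\qquad\mbox{and, if }q_0=q,\qquad Q\Phi_-\ge\Phi_--CR^{-11/5}.
\end{equation}
Let $C_1$ be a large constant. If $k>C_1t^{-2}$, then $k\phi_+(t)\ge\frac{b^2}2\phi_+''(t)+|\mathcal R|$, so $Q\Phi_+\le\Phi_+$. By Lemma \ref{kill}, this case does not occur when $q_0=q$. If $k\le C_1t^{-2}$, we combine (\ref{subsup}) with Lemma \ref{kill}, taking $y=q_0(t+\sqrt t)$. All error terms are then at most
$$C\phi(t)t^{-5/2}\le C\ell^{-3/2}R^{-1}=CR^{-11/5}.$$
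This proves (\ref{drift}).

Let $J\le J_R$ be the exit time of $(Y_j)$ from $[\ell,R)$. We sum (\ref{drift}) up to time $J$. Using Lemma \ref{strip}(1), and Lemma \ref{strip}(2) for domination, we obtain
\begin{align*}
\hE_{x,s}[\Phi_+(\hX_J,Y_J);J<\htau]&\le\Phi_+(x,s)+CR^{-1/5},\\
\hE_{x,s}[\Phi_-(\hX_J,Y_J);J<\htau]&\ge\Phi_-(x,s)-CR^{-1/5}\qquad\mbox{if }q_0=q.
\end{align*}
For $\ell-\sqrt R\le t\le R+\sqrt R$, we have $\Phi_\pm(\cdot,t)=U(t)/U(R)+O(R^{-1/2})$. This is $O(R^{-1/5})$ if $t<\ell$, and $1+O(R^{-1/2})$ if $t\ge R$. Jumps larger than $\sqrt R$ are negligible by Lemma \ref{strip}(2). So both expectations equal
$$\hP_{x,s}(J<\htau,\ Y_J\ge R)+O(R^{-1/5}).$$
By Lemma \ref{strip}(3), a chain which is below $\ell$ reaches $R$ before being killed with probability $O(R^{-1/5})$. Both expectations are therefore $\pi_R(x,s)+O(R^{-1/5})$. We conclude with (\ref{Gpi}) and the bound $U(s)\ge cU(R)$.\fin

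\begin{prop}\label{level}
For any $(x,s)\in\K$ and $R>0$,
\begin{equation}\label{pibound}
\pi_R(x,s)\le C\,U(s^+)/U(R).
\end{equation}
The limit $G(x,s)=\lim_{R\to+\infty}U(R)\pi_R(x,s)$ exists. If $q_0=q$, then $G(x,s)/U(s)\to1$ as $s\to+\infty$, uniformly in $x\in K$.
\end{prop}

\pf The Markov property gives, for $r\le R$,
\begin{equation}\label{GG}
G_R(x,s)=\hE_{x,s}\big[G_R(\hX_{\theta_r},Y_{\theta_r});\theta_r<\htau\big].
\end{equation}
Fix a large constant $R_*$. For $s\ge R_*$ and $R>0$, we claim that
$$G_R(x,s)\le U(s)\prod_{i\ge0}\big(1+C(2^is)^{-1/5}\big).$$
For $s\ge R$, we have $G_R(x,s)=U(s)$. For $R/2\le s<R$, the claim follows from Lemma \ref{double}. For $s<R/2$, it follows by induction on $[\log_2(R/s)]$, from (\ref{GG}) with $r=2s$ and Lemma \ref{double}. The lower bound is proved in the same way. Thus, for $s\ge R_*$,
\begin{equation}\label{GU}
\frac{G_R(x,s)}{U(s)}\le1+Cs^{-1/5}\qquad\mbox{and, if }q_0=q,\qquad\frac{G_R(x,s)}{U(s)}\ge1-Cs^{-1/5}.
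\end{equation}
Inserting this in (\ref{GG}), we get $G_R\le(1+Cr^{-1/5})G_r$ on $\K$ for $R_*\le r\le R$. Hence $\limsup_RG_R\le\liminf_rG_r$, and $G_R$ has a finite limit. By (\ref{Gpi}), $U(R)\pi_R$ has the same limit.

For $s<R_*\le R$, we also get $G_R\le CG_{R_*}\le C$. Since $U(R)\pi_R\le G_R$, this and (\ref{GU}) prove (\ref{pibound}) for $R\ge R_*$. For $R<R_*$ the bound is trivial. The last assertion follows from (\ref{GU}).\fin

\begin{lem}\label{time}
For any $(x,s)\in\K$, $R\ge R_*$, $t\ge1$ and $N\ge1$,
$$\hP_{x,s}(\theta_R\wedge\htau>tR^2)\le Ce^{-ct}\,\frac{U(s^+)}{U(R)},\qquad\hP_{x,s}(\htau>N)\le C\,\frac{U(s^+)}{U(\sqrt N)}.$$
\end{lem}

\pf Let $R_i=2^{-i}R$ for $0\le i\le i_0$, where $R_*\le R_{i_0}<2R_*$. Set $\alpha_i=\theta_{R_i}\wedge\htau$ and $\alpha_{i_0+1}=0$. If $\alpha_0>tR^2$, then for some $i$,
$$\alpha_i-\alpha_{i+1}>t2^{-i-1}R^2=t2^{i-1}R_i^2.$$
For $i<i_0$, this requires $\theta_{R_{i+1}}<\htau$. By (\ref{pibound}), (\ref{Uratio}), the Markov property and Lemma \ref{strip}(1), it has probability at most $C2^{ip_0}e^{-ct2^i}U(s^+)/U(R)$. The same bound holds for $i=i_0$, since $U(R)\le C2^{i_0p_0}$. Summing over $i$ gives the first inequality.

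For the second, we may assume that $R=\sqrt N\ge R_*$. If $\htau>N$, then either $\theta_R<\htau$ or $\theta_R\wedge\htau>R^2$.\fin

\subsection{Proof of Proposition \ref{P2}}

{\bf(1)} Let $x\in\X$, $a\ge0$ and $N=[n/2m]$; we may assume that $N\ge2$. We have
$$\PP_{x,a}(\tau_f>n)\le\PP_{x,a}(\htau>N)+\PP(T_N>n),$$
and the last term is at most $Ce^{-cn}$. Since $Y_1\le a+A+\Delta_1$, we have $U(Y_1^+)\le C(1+\Delta_1)^{p_0}U(a)$. Applying Lemma \ref{time} after the first cycle, we obtain, for every choice of $q_0$,
\begin{equation}\label{upper}
\PP_{x,a}(\tau_f>n)\le C\,U(a)/U(\sqrt n).
\end{equation}

{\bf(2)} Under the assumption of the proposition, we take $q_0=q$ and define
\begin{equation}\label{V}
V_f(x,a)=\E_{x,a}[G(\hX_1,Y_1);\htau>1].
\end{equation}
By Proposition \ref{level}, (\ref{beta}) and dominated convergence,
\begin{equation}\label{Vinf}
\lim_{a\to+\infty}V_f(x,a)/U(a)=\beta(x).
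\end{equation}
Let $R=L\sqrt n$ and start the chain in $K\times[R,+\infty)$. By Doob's inequality, it goes below $R/2$ within $n$ cycles with probability at most $Cn/R^2$. By Lemma \ref{kill}, the probability that it is killed within $n$ cycles, before doing so, is also at most $Cn/R^2$. For a large constant $L$, we thus have $\hP_{x,s}(\htau>n)\ge\frac12\pi_R(x,s)$ on $\K$. Since $\htau>n$ implies $\tau_f>n$, Fatou's lemma gives
$$\liminf_{n\to+\infty}U(\sqrt n)\,\PP_{x,a}(\tau_f>n)\ge cV_f(x,a).$$
By (\ref{Vinf}), this is positive for admissible $x$ and large $a$.\fin

\section{Scaling argument and proof of Theorems \ref{T1}, \ref{T3} and \ref{T4}}

\subsection{Proof of Theorems \ref{T3} and \ref{T4}}

Assume that $t^2q(t)\to\kappa$ and take $q_0=q$. We define $V_f$ by (\ref{V}). Its behaviour as $a\to+\infty$ is given by (\ref{Vinf}), and the assertions on $U$ by Lemma \ref{U}(2). For fixed $\lambda>0$, let
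$$\psi(t,z)=\frac{(z^+)^p}{(1+\lambda t)^{p+1/2}}\exp\Big(-\frac{\lambda z^2}{2(1+\lambda t)}\Big).$$
A direct computation shows that, for $z>0$,
\begin{equation}\label{pde}
\partial_t\psi=\frac12\partial_z^2\psi-\frac{p(p-1)}{2z^2}\psi.
\end{equation}
We write $b_N=b\sqrt N$. The next lemma is proved in Section 4.3.

\begin{lem}\label{scal}
Let $\eps>0$. As $N\to+\infty$, uniformly in $x\in K$, $z\ge\eps$ and $0\le j\le N$,
$$\hE_{x,zb_N}\big[\psi(0,Y_j/b_N);\htau>j\big]=\psi(j/N,z)+o(1).$$
\end{lem}

{\bf(1)} Fix $(x,s)\in\K$. In this step and the next, constants may depend on $(x,s)$ and $\lambda$. Consider the measures
$$\Pi_N(dz)=U(b_N)\,\hP_{x,s}\big(Y_N/b_N\in dz,\ \htau>N\big).$$
Their masses are bounded, by Lemma \ref{time}. We shall prove that they converge weakly to
$$\Pi(dz)=G(x,s)\,\frac{z^pe^{-z^2/2}}{2^{p-1/2}\,\Gamma(p+\frac12)}\,{\bf1}_{\{z>0\}}\,dz.$$

Let $\eps$ be small and $R=\eps b_N$. By Lemma \ref{time}, the event $\{\theta_R\wedge\htau>\eps N\}$ has probability at most $Ce^{-c/\eps}/U(R)$. By Lemma \ref{strip}(2), the event $\{\theta_R<\htau,\ Y_{\theta_R}>R+\sqrt R\}$ has probability $o(1/U(R))$. Outside these two events, $\htau>N$ implies $\theta_R<\htau$, which in turn implies $\theta_R\le\eps N$ and
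$$\psi\big(1-\theta_R/N,\,Y_{\theta_R}/b_N\big)=\eps^p(1+\lambda)^{-p-1/2}(1+O(\eps))+o(1).$$
We apply the Markov property at $\theta_R$ and Lemma \ref{scal}. Since $U(R)\pi_R\to G$ and $U(b_N)/U(R)\to\eps^{-p}$, we obtain
$$\int\psi(0,z)\,\Pi_N(dz)=G(x,s)(1+\lambda)^{-p-1/2}+O\big(\eps+\eps^{-p}e^{-c/\eps}\big)+o(1).$$
Let $N\to+\infty$ and then $\eps\to0$. For every $\lambda>0$, we find
$$\lim_{N\to+\infty}\int_0^\infty e^{-\lambda z^2/2}z^p\,\Pi_N(dz)=\frac{G(x,s)}{(1+\lambda)^{p+1/2}}=\int_0^\infty e^{-\lambda z^2/2}z^p\,\Pi(dz).$$
By the continuity theorem for Laplace transforms, $\Pi_N\to\Pi$ vaguely on $(0,+\infty)$.

{\bf(2)} We check that no mass is lost. By (\ref{pibound}), for $L\ge1$,
$$\Pi_N([L,+\infty))\le U(b_N)\,\pi_{Lb_N}(x,s)\le C/L.$$
Hence $\Pi_N((\eps,+\infty))\to\Pi((\eps,+\infty))$ for every $\eps>0$.

Now let $\eps$ be small and $N'=N-[\eps N]$. By Lemma \ref{time} and (\ref{Uratio}), a chain which is below $\eps b_{N'}$ survives $[\eps N]$ further cycles with probability at most $C\sqrt\eps$, for large $N$. The Markov property at $N'$ gives
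$$\limsup_{N\to+\infty}\Pi_N(\R)\le(1-\eps)^{-p/2}\big(\Pi(\R)+C\sqrt\eps\big).$$
Letting $\eps\to0$, we see that the total masses converge. So $\Pi_N\to\Pi$ weakly.

{\bf(3)} Let $x\in\X$ and $a\ge0$. We condition on the first cycle and use Lemma \ref{time} for domination. For $0<t\le+\infty$, this gives
\begin{equation}\label{lim}
U(b_N)\,\PP_{x,a}(Y_N\le tb_N,\ \htau>N)\longrightarrow\frac{V_f(x,a)}{2^{p-1/2}\,\Gamma(p+\frac12)}\int_0^tz^pe^{-z^2/2}dz.
\end{equation}

To return to the original time, set $N_\pm=[n/m\pm n^{3/5}]$. By Burkholder's inequality, for every $r\ge2$,
$$\E|T_N-mN|^r\le C_rN^{r/2},\qquad\E|M_i-M_n|^r\le C_r|i-n|^{r/2}.$$
We use Markov's inequality and a union bound over $|i-n|\le2mn^{3/5}$. Outside an event whose probability is smaller than any negative power of $n$, we get
$$T_{N_-}\le n\le T_{N_+},\qquad|S_n-Y_{N_\pm}|\le n^{2/5}.$$
In that case $\htau>N_+$ implies $\tau_f>n$, which implies $\htau>N_-$. Moreover $b_{N_\pm}\sim\sigma\sqrt n$. Therefore $U(\sigma\sqrt n)\,\PP_{x,a}(S_n\le t\sigma\sqrt n,\ \tau_f>n)$ also converges to the right side of (\ref{lim}).

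Since $\int_0^\infty z^pe^{-z^2/2}dz=2^{(p-1)/2}\Gamma(\frac{p+1}2)$, the case $t=+\infty$ is the limit stated in Theorem \ref{T3}. Taking ratios gives Theorem \ref{T4} for $S_n$.

{\bf(4)} We have $a+\log f(L_nx)=S_n-\eta(X_n)$ and
$$\PP_{x,a}\big(\tau_f>n,\ \eta(X_n)\ge n^{1/4}\big)\le\PP_{x,a}(\tau_f>[n/2])\,\sup_{x'\in\X}\PP_{x'}\big(\eta(X_{n-[n/2]})\ge n^{1/4}\big).$$
This is $o(1/U(\sqrt n))$, by (\ref{upper}) and Lemma \ref{tails}(3). Theorem \ref{T4} follows.

Finally, $\PP_{x,a}(\tau_f>n+1)=\E_{x,a}[\PP_{X_1,S_1}(\tau_f>n);\tau_f>1]$. We multiply by $U(\sigma\sqrt n)$ and use (\ref{upper}) for domination. In the limit, this shows that $V_f$ is harmonic.\fin

\subsection{Proof of Theorem \ref{T1}}

By Lemma \ref{tails}(2), the quantities $\int\eta^2d\nu$, $\E Z_1^2$ and $\int_0^\infty tq(t)dt$ are all finite or all infinite.

{\bf(1)} If they are finite, then $t^2q(t)\to0$ because $q$ is monotone. Theorem \ref{T3} applies with $\kappa=0$, $p=1$ and $U(t)\sim ct$.

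{\bf(2)} If they are infinite, let $q_0(t)=\min(q(t),(1+t)^{-2})$. Then $\int_0^\infty tq_0(t)dt=+\infty$. This is clear if $q_0(t)=q(t)$ for all large $t$. Otherwise, there are arbitrarily large $t$ with $q_0(t)=(1+t)^{-2}$, and for these $t$,
$$\int_{t/2}^tsq_0(s)\,ds\ge\frac{3t^2}{8(1+t)^2}.$$
Now (\ref{upper}) and Lemma \ref{U}(3), applied with this $q_0$, give $\sqrt n\,\PP_{x,a}(\tau_f>n)\to0$.

{\bf(3)} Let $f(x)=\min_ix_i$ and let $v^*(g)$ be the smallest row sum of $g$. Then $f(gx)\ge v^*(g)f(x)$, with equality for $x=\bar x$. Hence
$$0\le\log\frac{d\,|g_1\bar x|}{v^*(g_1)}\le Z_1\le\log d+\Delta_1+\sum_{n\le T_1}|\log v^*(g_n)|.$$
If $Z_1$ is square integrable, so is $\log v^*(g_1)$, by the left inequalities and H1. The converse follows from the right inequality, Wald's second identity and $\E T_1^2<+\infty$.\fin

\subsection{Proof of Lemma \ref{scal}}

Fix $0<\eps'<\min(\eps,1)$ and set $\tilde\psi(t,z)=\psi(t,z)\,\omega(2z/\eps')$. This function is smooth on $[0,1]\times\R$, has bounded derivatives, and equals $\psi$ for $z\ge\eps'$. Let $\phi_i(s)=\tilde\psi(i/N,s/b_N)$.

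By Lemma \ref{kill}, uniformly in $x\in K$ and $z\ge\eps'$,
$$N\,k(x,zb_N)=\frac\kappa{\sigma^2z^2}+o(1)=\frac{p(p-1)}{2z^2}+o(1).$$
At these points, the remainder in Lemma \ref{step} is $O(N^{-5/4})$. So (\ref{pde}) gives $Q\Phi_i=\Phi_{i+1}+o(1/N)$, uniformly on $K\times[\eps'b_N,+\infty)$ and in $0\le i<N$. Also $\Phi_i=\phi_i+O(1/N)$ everywhere.

Let $J=\inf\{i\ge0:Y_i<\eps'b_N\}$. Summing the increments of $\Phi_{j-i}(\hX_i,Y_i){\bf1}_{\{\htau>i\}}$ up to time $j\wedge J$, we find
\begin{align*}
\psi(j/N,z)+o(1)={}&\hE_{x,zb_N}\big[\psi(0,Y_j/b_N);\ \htau>j,\ J>j\big]\\
&+\hE_{x,zb_N}\big[\phi_{j-J}(Y_J);\ J\le j,\ J<\htau\big].
\end{align*}
The last term lies in $[0,\eps']$, because $0\le\tilde\psi\le\psi\le(z^+)^p$.

It remains to bound $\hE_{x,zb_N}[\psi(0,Y_j/b_N);\htau>j,\ J\le j]$. On this event, either $Y_j<\sqrt{\eps'}\,b_N$, and the integrand is at most $\sqrt{\eps'}$, or the chain climbs from below $\eps'b_N$ to $\sqrt{\eps'}\,b_N$ without being killed. By Lemma \ref{strip}(3), the expectation is at most $C\sqrt{\eps'}+o(1)$, with $C$ independent of $\eps'$. We let $N\to+\infty$ and then $\eps'\to0$.\fin

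\section{On heavy tails and the proof of Theorem \ref{T5}}

We work under the assumptions of Theorem \ref{T5}. The function $I$ is non-decreasing and $I(ty)\ge tI(y)$ for $0<t\le1$. Moreover,
\begin{equation}\label{I}
I(n)=o(n),\qquad I(n)/\log n\to+\infty.
\end{equation}
The first property holds because $\Lambda(\lambda)<+\infty$ for all $\lambda>0$. For the second, fix $L$ and choose $t_L$ such that $q(t)\ge(L^2+1)t^{-2}$ for $t\ge t_L$. If $\lambda\le n^{-1/2}$, then $\Lambda(\lambda)\ge\sigma^{-1}L\log(n^{1/4}/t_L)$. Otherwise $n\lambda\ge\sqrt n$.

\subsection{Exponential test functions}

Fix $0<\eps<1/10$; constants may now depend on $\eps$. By Lemma \ref{kill}, if $s_0$ is large, then
\begin{equation}\label{k5}
(1-\eps)\,mq(e^\eps s)\le k(x,s)\le(1+\eps)\,mq(e^{-\eps}s)\qquad(x\in K,\ s\ge s_0).
\end{equation}
Let $\varrho$ be a smooth probability density supported in $[2\eps,3\eps]$, and set $q_\pm(t)=\int q(te^{\mp y})\varrho(y)dy$. These functions are smooth and non-increasing on $(0,+\infty)$, and
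$$q(e^{3\eps}t)\le q_-(t)\le q(e^{2\eps}t),\qquad q(e^{-2\eps}t)\le q_+(t)\le q(e^{-3\eps}t).$$
The function $\chi(y)=\sqrt{(y-1)^+}\,\omega(2(y-1)/\eps)$ is smooth and satisfies
$$(y-1-\eps)^+\le\chi(y)^2\le(y-1)^+.$$
For $\lambda>0$, let $h_\pm(t)=0$ if $t\le s_0$, and otherwise
$$h_\pm(t)=(1\pm\eps)\,\frac{\sqrt{2\lambda}}\sigma\,\chi\Big(\frac{q_\pm(t)}\lambda\Big)\,\omega\Big(\frac t{s_0}\Big).$$
Our test functions are $\phi_\pm(s)=\exp\int_{-\infty}^sh_\pm(t)dt$. They are non-decreasing and bounded, with
\begin{equation}\label{sup}
\begin{aligned}
\log\phi_+(+\infty)&\le(1+\eps)e^{3\eps}\Lambda(\lambda),\\
\log\phi_-(+\infty)&\ge(1-\eps)e^{-3\eps}\Lambda((1+\eps)\lambda)-Cs_0.
\end{aligned}
\end{equation}

\begin{lem}\label{expo}
One can choose $s_0$, independently of $\lambda$, so that $h_\pm\le\delta/2$ and, on $\K$,
$$\frac12\le\frac{\Phi_\pm}{\phi_\pm}\le2,\qquad\Big|\frac{Q\Phi_\pm}{\Phi_\pm}-1-\frac{b^2}2h_\pm^2+k\Big|\le\eps k.$$
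\end{lem}

\pf We drop the signs. The constants in this proof depend neither on $\lambda$ nor on $s_0$. By the doubling condition, $q_\pm$ is comparable to $q$ and $|t^iq_\pm^{(i)}(t)|\le Cq(t)$ for $i\le2$. Also $|y^i\chi^{(i)}(y)|\le C\sqrt y$. Hence
$$|t^ih^{(i)}(t)|\le C\sqrt{q(t)}\qquad(t\ge s_0,\ i=0,1,2).$$
For large $s_0$, we thus have $h\le\delta/2$, and also $1/t\le\sqrt{q(t)}$ for $t\ge s_0$. It follows that $|\phi^{(i)}(t)|\le Cq(t)^{i/2}\phi(t)$ for $i=1,2,3$. These derivatives vanish for $t\le s_0$.

Let $s^*=\max(s,s_0)$. For $t\ge s_0$, we have $\phi(t)\le e^{\delta|t-s|/2}\phi(s)$, and the doubling condition gives $q(t)\le C(1+|t-s|)^Cq(s^*)$. Therefore
$$\|\phi^{(i)}\|_s\le Cq(s^*)^{i/2}\phi(s)\qquad(i=1,2,3).$$
In particular $\Phi=\phi\,(1+O(q(s_0)))$. By (\ref{k5}), $k(x,s)\ge k(x,s^*)\ge cq(s^*)$. So the remainder in Lemma \ref{step} satisfies $|\mathcal R|\le Cq(s_0)^{1/4}k\phi$. Finally $\phi''=(h^2+h')\phi$, where
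$$h^2\le Ck,\qquad|h'|\le Ck\,\sup_{t\ge s_0}\big(t^2q(t)\big)^{-1/2}.$$
The lemma follows from Lemma \ref{step} by taking $s_0$ large.\fin

From now on $s_0$ is fixed, with $mq(s_0)<1$, and constants may depend on it.

\subsection{Proof of the upper bound}

Let $R\ge s_0$, $\lambda=q_-(R)$ and $\gamma=1-(1-\eps)^2m\lambda$. For $(x,s)\in\K$ with $s<R$, and $s^*=\max(s,s_0)$, we have
$$\frac{b^2}2h_-(s)^2\le(1-\eps)^2m\big(q_-(s^*)-\lambda\big),\qquad(1-\eps)k(x,s)\ge(1-\eps)^2mq_-(s^*).$$
By Lemma \ref{expo}, $Q\Phi_-\le\gamma\Phi_-$ at these points. Since $\phi_-$ is constant on $[R,+\infty)$, optional stopping gives
$$\hE_{x,s}\big[\gamma^{-\theta_R};\theta_R<\htau\big]\le\frac{4\phi_-(s)}{\phi_-(+\infty)}\le\frac{4e^{\delta s^+}}{\phi_-(+\infty)}\qquad((x,s)\in\K).$$
By (\ref{k5}), a cycle which starts below $e^\eps R$ is survived with probability at most $\gamma$. The Markov property at $\theta_R$ and (\ref{sup}) therefore yield
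$$\hP_{x,s}\Big(\htau>N,\ R\le\max_{0\le j\le N}Y_j<e^\eps R\Big)\le\frac{4e^{\delta s^+}\gamma^N}{\phi_-(+\infty)}\le Ce^{\delta s^+}e^{-(1-4\eps)I(mN)}.$$

We sum over the $O(\log N)$ levels $R=s_0e^{i\eps}\le N^2$. The probability of surviving $N$ cycles below $s_0$ is at most $e^{-cN}$. The probability that $\max_{j\le N}Y_j>N^2$ is at most $C^Ne^{\delta s-\delta N^2}$. By (\ref{I}), we conclude that
$$\hP_{x,s}(\htau>N)\le Ce^{\delta s^+}e^{-(1-5\eps)I(mN)}.$$
For any $x\in\X$ and $a\ge0$, this bound can be integrated over the first cycle. Take $N=[(1-\eps)n/m]$, so that $\PP(T_{N+1}>n)\le Ce^{-cn}$. Using (\ref{I}) again and letting $\eps\to0$, we obtain
$$\liminf_{n\to+\infty}\frac{-\log\PP_{x,a}(\tau_f>n)}{I(n)}\ge1.$$

\subsection{Proof of the lower bound}

{\bf(1)} Set $\lambda'=(1+\eps)^3m\lambda$. For $x\in K$ and $s\ge2s_0$,
$$\frac{b^2}2h_+(s)^2\ge(1+\eps)^2mq_+(s)-\lambda',\qquad(1+\eps)k(x,s)\le(1+\eps)^2mq_+(s).$$
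By Lemma \ref{expo}, $Q\Phi_+\ge(1-\lambda')\Phi_+$ at these points.

Let $c_0=2e^{\delta s_0}$ and $\Psi=(\Phi_+-c_0)^+$, so that $\Psi=0$ for $s\le2s_0$. For fixed $s_1>2s_0$,
$$\liminf_{\lambda\to0}\log\phi_+(s_1)\ge\frac1\sigma\int_{2s_0}^{s_1}\sqrt{2q(t)}\,dt,$$
and this tends to infinity with $s_1$. We can thus fix $s_1$ such that, for all small $\lambda$,
$$\Psi\ge c_0/\eps\quad\mbox{for }s\ge s_1,\qquad k\ge\lambda'\quad\mbox{for }s\le s_1.$$
At every point of $\K$ where $\Psi>0$, we then have
$$Q\Psi\ge Q\Phi_+-c_0(1-k)\ge(1-\lambda')\Psi+c_0(k-\lambda')\ge\big(1-(1+\eps)\lambda'\big)\Psi.$$
The inequality between the first and last terms is trivial where $\Psi=0$. Iterating it, we get for $x\in K$, $s\ge s_1$ and small $\lambda$,
\begin{equation}\label{low}
\hP_{x,s}(\htau>N)\ge\frac{Q^N\Psi(x,s)}{\sup\Psi}\ge\frac{(1-(1+\eps)\lambda')^N}{2\phi_+(+\infty)}.
\end{equation}

{\bf(2)} The level $s_1$ depends on $\eps$, so we must check that all levels can be reached from one starting point. Since $q(t)\to0$, we have $f(L_n\bar x)>0$ almost surely for all $n$. We use H2, H4 and $v(gg')\ge v(g)v(g')$. They give a multiple $n_1$ of $n_0$ and a number $t_0$ such that, with positive probability:
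\begin{itemize}
\item the block ending at $n_1$ is good and $v(L_{n_1})\ge2$;
\item $f(L_n\bar x)\ge e^{-t_0}$ for $1\le n\le n_1$.
\end{itemize}
On this event, a chain with $X_0\in K$ and $S_0>t_0+D$ survives up to time $n_1$, which is the end of a cycle, and $S_{n_1}\ge S_0+\log2$. The event may be repeated any number of times.

If $x$ is admissible and $a$ is large enough, then $\PP_{x,a}(\htau>1,\ S_{T_1}>t_0+D)>0$ by (\ref{beta}). Fix such a pair $(x,a)$. Whatever $s_1$ is, there is $j\ge1$ such that $\PP_{x,a}(\htau>j,\ Y_j\ge s_1)>0$.

{\bf(3)} Choose $\lambda=\lambda_n$ with $n\lambda_n+\Lambda(\lambda_n)\le I(n)+1$. By (\ref{I}), $\lambda_n\to0$. Take $N=[(1+\eps)n/m]$, so that $\PP(T_N<n)\le Ce^{-cn}$. From step (2), (\ref{low}), (\ref{sup}) and (\ref{I}), we obtain
$$\limsup_{n\to+\infty}\frac{-\log\PP_{x,a}(\tau_f>n)}{I(n)}\le e^{5\eps}.$$
Since $\eps$ is arbitrary, the first assertion of Theorem \ref{T5} is proved.

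{\bf(4)} Suppose that $q(t)\sim\kappa t^{-\alpha}$ and set $r=\frac1\alpha-\frac12$. The substitution $t=(\kappa/\lambda)^{1/\alpha}y$ gives $\Lambda(\lambda)\sim B\lambda^{-r}$ as $\lambda\to0$, where
$$B=\frac{\sqrt2\,\kappa^{1/\alpha}}\sigma\int_0^1\sqrt{y^{-\alpha}-1}\,dy=\frac1r\sqrt{\frac\pi2}\ \frac{\kappa^{1/\alpha}\,\Gamma(\frac1\alpha+\frac12)}{\sigma\,\Gamma(\frac1\alpha)}.$$
Only small values of $\lambda$ matter in $I(n)$. Hence $I(n)$ is equivalent to the minimum of $n\lambda+B\lambda^{-r}$, which is $(1+\frac1r)(rB)^{1/(1+r)}n^{r/(1+r)}$. This is the stated formula.\fin

\end{document}
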